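\documentclass[reqno]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\def\1{\mathds 1}
\def\bbE{\mathbb E}
\def\Pr{\textup{Pr}}
\def\GammaD{\textup{Gamma}}
\def\Dir{\textup{Dir}}
\def\Bin{\textup{Bin}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}

\title{The number of large Dirichlet coordinates\\ is a sum of independent bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Telgarsky showed that an $n$-dimensional Dirichlet draw with parameter $1/n$ has at most
$6c_0\ln(n)$ coordinates above $n^{-c_0}$, except with probability $n^{-c_0}$. This note shows
that the optimal constant is $e$, and determines the failure probability up to a factor $1+o(1)$.
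It also shows that for every dimension, every symmetric parameter, and every threshold, the number
of coordinates above the threshold is distributed exactly as a sum of independent Bernoulli
variables.
\end{abstract}

\section{Bounds}

Write $\Dir(\alpha)$ for the symmetric Dirichlet law with parameter $\alpha$. For a draw
$(X_1,\ldots,X_n)$, and with $\gamma$ denoting Euler's constant, set
\[
    N(\epsilon) := |\{i : X_i \geq \epsilon\}|,
    \qquad
    h(t) := t\ln(t) - t + 1,
    \qquad
    \psi(t) := e^{\gamma t}\,\Gamma(1+t).
\]
\citet[Theorem 1.1]{telgarsky} proved that $\Pr[N(n^{-c_0}) \leq 6c_0\ln(n)] \geq 1 - n^{-c_0}$
under $\Dir(1/n)$, whenever $n\geq2$, $c_0\geq 1$, and $6c_0\ln(n)+1<3n$. There are two main results
here. Theorem~\ref{thm:sharp} is the sharp form of that bound, and Theorem~\ref{thm:indep} is an
exact representation of $N(\epsilon)$ for all values of the parameters.

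\begin{theorem}
    \label{thm:sharp}
    Let $n\geq 2$, $c_0\geq 1$, $L := c_0\ln(n)$, and $(X_1,\ldots,X_n)\sim\Dir(1/n)$. Then
    \[
        \Pr\big[N(n^{-c_0}) \leq e\,c_0\ln(n)\big] \geq 1 - \frac 1 {n^{c_0}},
    \]
    and $\Pr[N(n^{-c_0}) > tL] \leq t\,n^{-c_0h(t)}$ for every $t>1$. For fixed $c_0$ and $t>1$, as
    $n\to\infty$,
    \[
        \Pr\big[N(n^{-c_0}) > tL\big]
        = (1+o(1))\,
        \frac{e^{-\gamma(t-1)}}{\Gamma(1+t)}\cdot
        \frac{t^{1+tL-\lfloor tL\rfloor}}{t-1}\cdot
        \frac{n^{-c_0h(t)}}{\sqrt{2\pi tL}}.
    \]
    In particular, there is no $c_0$ for which $e$ can be replaced by a smaller constant.
\end{theorem}

At the original level $t=6$, the failure probability thus has order
$n^{-c_0h(6)}/\sqrt{\ln(n)}$, where $h(6)=5.7505\ldots$.

Upper bounds with exponent $h(t)$ can also be obtained from known tools. In the stick-breaking
construction of \citet{sethuraman}, the number of sticks needed to leave mass below $\epsilon$ is
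one plus a Poisson variable of mean $n\alpha\ln(1/\epsilon)$ \citep{muliere}, and this number
dominates $N(\epsilon)$. Alternatively, Dirichlet coordinates are negatively associated
\citep[see][Fact 2.4]{mechanism}, so the binomial Chernoff bounds apply. Neither argument bounds
the tail from below, and the Poisson tail is asymptotically too large by the factor
$\psi(t)/\psi(1)$, which exceeds $10^4$ at $t=6$.

The next statement lets the parameter, the threshold, and the count vary separately, and resolves
individual point probabilities. Here and below,
\[
    \theta := n\alpha,
    \qquad
    p := 1-\epsilon^\alpha,
    \qquad
    \beta := \alpha/p,
    \qquad
    B\sim\Bin(n-1,p).
\]
Since $1\leq x/(1-e^{-x})\leq 1+x$ for $x>0$, one has
$1/\ln(1/\epsilon)\leq\beta\leq\alpha+1/\ln(1/\epsilon)$. The constant in $O_A(\cdot)$ depends on
$A$ alone.

\begin{theorem}
    \label{thm:local}
    Let $n\geq2$, $\epsilon\in(0,1/2]$, and $(X_1,\ldots,X_n)\sim\Dir(\alpha)$ with $\theta\leq A$.
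    For every integer $0\leq k\leq n-1$ with $k\beta\leq A$,
    \[
        \Pr[N(\epsilon)=k+1] = \Pr[B=k]\,\frac{\psi(\theta)}{\psi(k\beta)}\,\big(1+O_A(\beta)\big).
    \]
    If in addition $k\geq np$, then
    \[
        \Pr[N(\epsilon)>k]
        = \Pr[B\geq k]\,\frac{\psi(\theta)}{\psi(k\beta)}\,\big(1+O_A(\sqrt\beta)\big).
    \]
\end{theorem}

In the setting of Theorem~\ref{thm:sharp}, any $k=\lfloor tL\rfloor\leq n-1$ has $k\beta\leq 1+t$,
and $\beta\leq 1/n+1/\ln(n)$. So the failure probability in Telgarsky's theorem is determined up to
$1+o(1)$ uniformly in $c_0$, even when $c_0$ grows with $n$. (It is zero if $k\geq n$.) For fixed
$c_0$, the first estimate applied to $|k-L|\leq L^{2/3}$ shows that $N(n^{-c_0})$ and $1+B$ are at
total variation distance $o(1)$. The count is therefore $(1+o(1))c_0\ln(n)$ in probability, in
agreement with Telgarsky's simulations. Gamma-function corrections to a Poisson law are familiar
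from counts of cycles and prime factors \citep{kowalski}, and $1/\psi(\rho)$ is the mass that the
generalized Dickman law gives to $[0,1]$ \citep{abt}.

For $\alpha=1/n^2$, \citet[Theorem 1.3]{telgarsky} obtained $\Pr[N(n^{-2})\leq5]\geq0.64$, while
his experiments indicated a single large coordinate. \citet[Theorem 2.1]{yang} used stick-breaking
to bound the mass outside the largest coordinates for such small parameters, with an unspecified
constant in the exponent. The exact rates for the count are as follows.

\begin{theorem}
    \label{thm:single}
    Let $n\geq2$ and $(X_1,\ldots,X_n)\sim\Dir(1/n^2)$. For every integer $k\geq1$,
    \[
        \Pr\big[N(n^{-2})>k\big] \leq \frac1{k!}\left(\frac{2\ln(n)}{n}\right)^k,
    \]
    and for fixed $k$ the ratio of the two sides tends to $1$ as $n\to\infty$. In particular,
    $\Pr[N(n^{-2})=1] = 1-(2+o(1))\ln(n)/n$.
\end{theorem}

The results so far need $n\alpha$ to be bounded. The second main result has no restriction and no
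error term.

\begin{theorem}
    \label{thm:indep}
    Let $n\geq2$, $\alpha>0$, and $(X_1,\ldots,X_n)\sim\Dir(\alpha)$. There are \emph{independent}
    random variables $Z_1,\ldots,Z_n$, with $0<Z_j<1/j$, such that for every $\epsilon>0$,
    \[
        |\{i : X_i\geq\epsilon\}| \stackrel{d}{=} |\{j : Z_j\geq\epsilon\}|.
    \]
    In particular, $N(\epsilon)$ is distributed as a sum of independent Bernoulli variables.
\end{theorem}

Equivalently, for each $k$, the $k$th largest $X_i$ has the same law as the $k$th largest $Z_j$.
(Nothing is asserted about the joint law at several thresholds.) Every inequality for sums of
independent bits now applies to $N(\epsilon)$ without loss. Two examples follow, where $\Phi$ is
the standard normal distribution function.

\begin{corollary}
    \label{cor:bennett}
    For any $n\geq2$, $\alpha>0$, and $\epsilon>0$, let $\mu$ and $\sigma^2$ be the mean and
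    variance of $N(\epsilon)$, and suppose $\sigma>0$. Then, for either sign and all $y\geq0$,
    \[
        \Pr\big[\pm(N(\epsilon)-\mu)\geq y\big] \leq e^{-\sigma^2h(1+y/\sigma^2)},
        \qquad
        \sup_x\big|\Pr[N(\epsilon)\leq\mu+x\sigma]-\Phi(x)\big| \leq \frac{0.56}{\sigma}.
    \]
\end{corollary}

These bounds use the true variance, whereas comparison with independent copies of the coordinates
yields $\mu(1-\mu/n)$. For instance, if $\alpha=1$ and $\epsilon=1/n$, then $j$ given coordinates
all exceed $\epsilon$ with probability $(1-j/n)^{n-1}$. Hence
$\sigma^2/n\to e^{-1}-2e^{-2}\approx0.097$, against $e^{-1}-e^{-2}\approx0.233$ for independent
copies.

Obtaining Bernoulli representations from real zeros of a generating function is a classical method;
see the survey of \citet{pitman}, and \citet{vatutin} for the number of empty cells in an allocation
scheme. Factorizations whose parameters are monotone in a threshold also appear in a recent
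preprint on $\beta$-ensembles (\citeauthor{beta}). I know of no earlier result of this kind for
Dirichlet coordinates.

\section{Proofs}

Theorems~\ref{thm:sharp}, \ref{thm:local}, and~\ref{thm:single} come from the next lemma.
Theorem~\ref{thm:indep} does not use it, and rests instead on Lemma~\ref{lem:zeros}.

Let $U_1,\ldots,U_{n-1}$ be i.i.d.\ with density $\alpha x^{\alpha-1}$ on $(0,1)$, realize $B$ as
$|\{i:U_i\geq\epsilon\}|$, and define
\begin{gather*}
    V := \sum_i U_i\1[U_i\geq\epsilon],
    \qquad
    W := \sum_i U_i\1[U_i<\epsilon],
    \qquad
    T := V+W,
    \\
    J_k := \bbE\left[\frac{(1-T)^\alpha}{1-W}\,\1[T\leq1-\epsilon]\ \middle|\ B=k\right].
\end{gather*}

\begin{lemma}
    \label{lem:main}
    Let $n\geq2$, $\alpha>0$, $\epsilon\in(0,1)$, and an integer $0\leq k\leq n-1$ be given.
    \begin{enumerate}
        \item[(a)] $\Pr[N(\epsilon)>k]\leq\Pr[B\geq k]$.
        \item[(b)] $\Pr[N(\epsilon)=k+1] = \psi(\theta)\psi(\alpha)^{-n}\,\Pr[B=k]\,J_k$.
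        \item[(c)] If $\theta\leq A$ and $\epsilon\leq1/2$, then $J_k=O_A(1)$. If also
            $k\beta\leq A$, then $J_k = 1/\psi(k\beta)+O_A(\beta)$.
    \end{enumerate}
\end{lemma}

Three standard properties of $\Dir(\alpha)$ will be used. The last two follow from the first.

\begin{lemma}[Standard]
    \label{lem:standard}
    Let $n\geq 2$ and $X=(X_1,\ldots,X_n)\sim\Dir(\alpha)$.
    \begin{enumerate}
        \item[(i)] If $S\sim\GammaD(\theta)$ is independent of $X$, then $SX_1,\ldots,SX_n$ are
            i.i.d.\ $\GammaD(\alpha)$.
        \item[(ii)] The vector $(X_i/X_n)_{i<n}$ has density proportional to
            $(1+\sum_i r_i)^{-\theta}\prod_i r_i^{\alpha-1}$ on $(0,\infty)^{n-1}$.
        \item[(iii)] The vector $(X_i/(1-X_n))_{i<n}$ is an $(n-1)$-dimensional $\Dir(\alpha)$
            draw, independent of $X_n\sim\textup{Beta}(\alpha,(n-1)\alpha)$.
    \end{enumerate}
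\end{lemma}

The error terms in part (c) are controlled by showing that certain sums put little mass near $1$.

\begin{lemma}
    \label{lem:density}
    Let $R$ be a finite, possibly empty, sum of independent positive random variables whose
    densities satisfy $xf_i(x)\leq b_i$, and let $b:=\sum_i b_i$. For every nonincreasing
    $\phi:(0,1]\to[0,\infty)$,
    \[
        \bbE\big[\phi(1-R)\1[R<1]\big] \leq 2(1+b)\int_0^1\phi(x)\,dx.
    \]
\end{lemma}
\begin{proof}
    The event $R\leq1/2$ contributes at most $\phi(1/2)\leq2\int_0^1\phi$, which also settles the
    empty sum. Otherwise let $f$ be the density of $R$. Writing $x=\sum_ix_i$ inside the
    convolution integral expresses $xf(x)$ as the sum over $i$ of the convolution of
    $y\mapsto yf_i(y)$ with a probability measure. Thus $xf(x)\leq b$, so $f\leq2b$ on $(1/2,1)$,
    and this interval contributes at most $2b\int_0^1\phi$.
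\end{proof}

The Weierstrass product for $\Gamma$ also gives
\begin{equation}
    \label{eq:psi}
    0\leq\ln\psi(x)=\sum_{m\geq1}\Big(\frac xm-\ln\Big(1+\frac xm\Big)\Big)\leq x^2
    \qquad\text{for } x\geq0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
    (a) By symmetry, conditioning on $X_n$ being the largest coordinate does not change the law of
    $N(\epsilon)$. By Lemma~\ref{lem:standard}(ii), the ratios $(X_i/X_n)_{i<n}$ then have the law
    of $(U_i)_{i<n}$ reweighted by $(1+T)^{-\theta}$. If $N(\epsilon)>k$, then at least $k$ of
    these ratios are at least $\epsilon$. Hence
    \[
        \Pr[N(\epsilon)>k]
        \leq \frac{\bbE\big[(1+T)^{-\theta}\1[B\geq k]\big]}{\bbE\big[(1+T)^{-\theta}\big]}
        \leq \Pr[B\geq k].
    \]
    The last step is Harris's inequality: a nonincreasing and a nondecreasing function of
    independent variables have nonpositive covariance.

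    (b) When $N(\epsilon)\geq1$, the quantities
    $X_i\1[X_i\geq\epsilon]/(1-\sum_jX_j\1[X_j<\epsilon])$ sum to one over $i$. By symmetry,
    \[
        \Pr[N(\epsilon)=k+1]
        = n\,\bbE\left[
            \frac{X_n\,\1[X_n\geq\epsilon,\ N(\epsilon)=k+1]}{1-\sum_{j<n}X_j\1[X_j<\epsilon]}
        \right].
    \]
    The law of $(X_i)_{i<n}$ has density
    $\Gamma(\theta)\Gamma(\alpha)^{-n}\alpha^{1-n}(1-T)^{\alpha-1}\1[T<1]$ with respect to the law
    of $(U_i)_{i<n}$, and $X_n$ corresponds to $1-T$. The claim follows because
    \[
        n\Gamma(\theta)\Gamma(\alpha)^{-n}\alpha^{1-n}
        = \Gamma(1+\theta)\Gamma(1+\alpha)^{-n}
        = \psi(\theta)\psi(\alpha)^{-n}.
    \]

    (c) Condition on $B=k$ throughout, and put $\rho:=k\beta$. Then $V$ and $W$ are independent.
    The variable $V$ is a sum of $k$ independent terms $V_i$ with density $\beta x^{\alpha-1}$ on
    $[\epsilon,1]$, and $W$ is a sum of $n-1-k$ independent terms with density
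    $\alpha x^{\alpha-1}\epsilon^{-\alpha}$ on $(0,\epsilon)$. These terms satisfy the hypothesis
    of Lemma~\ref{lem:density} with $b_i=\beta$ and $b_i=\alpha$, respectively. Moreover
    \[
        \bbE W\leq\theta\epsilon,
        \qquad
        \bbE W^2\leq(\theta+\theta^2)\epsilon^2,
        \qquad
        \max\{\alpha,\epsilon\}\leq\beta\leq A+2,
    \]
    where the last part uses $\epsilon\leq1/\ln(1/\epsilon)$.

    On the event $T\leq1-\epsilon$ one has $1-W\geq\epsilon$, so
    \[
        0\leq\frac1{1-W}-1 = W+\frac{W^2}{1-W}\leq W+\frac{W^2}\epsilon.
    \]
    Deleting the denominator from $J_k$ therefore changes it by at most
    $(2\theta+\theta^2)\epsilon$. In particular $J_k=O_A(1)$ for every $k$.

    Now suppose $\rho\leq A$. Since $1-x^\alpha\leq\alpha\ln(1/x)$, Lemma~\ref{lem:density} with
    $R=T$ shows that deleting the factor $(1-T)^\alpha$ as well costs at most
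    $2(1+\rho+\theta)\alpha$. What remains is $\Pr[V\leq1-\epsilon-W]$. Conditionally on $W$, the
    same lemma with $R=V$ and $\phi(x)=\1[x<\epsilon+W]$ shows that this differs from
    $\Pr[V\leq1]$ by at most $2(1+\rho)(1+\theta)\epsilon$. Altogether,
    \begin{equation}
        \label{eq:JV}
        J_k=\Pr[V\leq1]+O_A(\beta).
    \end{equation}

    To evaluate this, follow Lindeberg's replacement method. Let $V'_1,\ldots,V'_k$ be new
    independent variables with density $\beta x^{\beta-1}$ on $(0,1)$, and set
    $H(x):=\Pr[V'_i\leq x]-\Pr[V_i\leq x]$, which vanishes outside $(0,1)$. For $x\in(0,1)$ and
    $\ell:=\ln(1/x)$,
    \[
        1-\beta\ell
        \leq \max\Big\{0,\,1-\frac{1-x^\alpha}p\Big\}
        = \Pr[V_i\leq x]
        \leq (x^\alpha)^{1/p}
        = \Pr[V'_i\leq x]
        \leq 1-\beta\ell+\frac{\beta^2\ell^2}2,
    \]
    where the middle inequality is Bernoulli's. Thus $0\leq H(x)\leq\beta^2\ln(x)^2/2$, and this
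    upper bound is nonincreasing with integral $\beta^2$. Replace the $V_i$ by the $V'_i$ one at a
    time. Each replacement changes the probability that the sum is at most $1$ by $\bbE H(1-R)$,
    where $R$ is the sum of the other $k-1$ terms. By Lemma~\ref{lem:density}, this is at most
    $2(1+\rho)\beta^2$, so the total change is at most $2(1+\rho)\rho\beta$. Finally, Dirichlet's
    integral and \eqref{eq:psi} give
    \[
        \Pr\Big[\sum_{i\leq k}V'_i\leq1\Big]
        = \frac{\Gamma(1+\beta)^k}{\Gamma(1+\rho)}
        = \frac{\psi(\beta)^k}{\psi(\rho)}
        = \frac1{\psi(\rho)}+O_A(\beta).
    \]
    Together with \eqref{eq:JV}, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
    By \eqref{eq:psi}, $\psi(\alpha)^{-n}=1+O_A(\alpha)$ and $1\leq\psi(k\beta)\leq e^{A^2}$. The
    first estimate thus follows from parts (b) and (c) of Lemma~\ref{lem:main}.

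    For the second, summing part (b) gives
    \[
        \Pr[N(\epsilon)>k]=\psi(\theta)\psi(\alpha)^{-n}\,\Pr[B\geq k]\;\bbE[J_B\mid B\geq k].
    \]
    For every $j\geq k$ one has $J_j=1/\psi(k\beta)+O_A(\beta+(j-k)\beta)$. Indeed, if
    $j\beta\leq A+1$, this follows from part (c) with $A+1$ in place of $A$, since $1/\psi$ is
    Lipschitz on $[0,A+1]$. Otherwise $(j-k)\beta\geq1$, and $J_j=O_A(1)$ suffices.

    It remains to bound the overshoot $B-k$. Let $\pi_j:=\Pr[B=j]$. For $j\geq k\geq np$,
    \[
        (j+1)\pi_{j+1}=\frac{(n-1-j)p}{1-p}\,\pi_j\leq k\pi_j.
    \]
    Multiplying by $j+1-k$ and summing over $j\geq k$ gives
    $\sum_{j\geq k}j(j-k)\pi_j\leq k\sum_{j\geq k}(j+1-k)\pi_j$, which rearranges to
    $\bbE[(B-k)^2\mid B\geq k]\leq k$. Hence
    $\bbE[J_B\mid B\geq k]=1/\psi(k\beta)+O_A(\beta+\beta\sqrt k)$. The error is
    $O_A(\sqrt\beta)$, because $k\beta\leq A$ and $\beta\leq A+2$.
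\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
    Write $N:=N(n^{-c_0})$, so that $\theta=1$ and $p=1-e^{-L/n}$. A Bernoulli variable of mean $p$
    is dominated by a Poisson variable of mean $L/n$. By Lemma~\ref{lem:main}(a), $N$ is therefore
    stochastically dominated by $1+\Pi$, where $\Pi$ is Poisson with mean $L$. For $t>1$, Markov's
    inequality gives
    \[
        \Pr[N>tL]\leq t^{-tL}\,\bbE\,t^{1+\Pi}=t\,e^{-Lh(t)}.
    \]

    For the first claim, let $k:=\lfloor eL\rfloor\geq1$, so that $L<(k+1)/e$. It suffices to show
    $\Pr[B\geq k]\leq e^{-L}$. If $k=1$, then $L<2/e$, which forces $n=2$, and
    $\Pr[B\geq1]\leq L/2<1/e<e^{-L}$. If $k=2$, then
    \[
        e^L\,\Pr[\Pi\geq2]=e^L-1-L\leq e^{3/e}-1-3/e<1.
    \]
    If $k\geq3$, then comparison with a geometric series and $k!\geq\sqrt{2\pi k}(k/e)^k$ give
    \[
        e^L\,\Pr[\Pi\geq k]
        \leq\frac{L^k}{k!}\cdot\frac e{e-1}
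        \leq\frac{(1+1/k)^k}{\sqrt{2\pi k}}\cdot\frac e{e-1}
        \leq\frac{e^2}{(e-1)\sqrt{6\pi}}<1.
    \]

    For the asymptotic formula, fix $c_0$ and $t>1$, and let $k:=\lfloor tL\rfloor$. Then
    $\beta\to0$, $k\beta\to t$, and eventually $np\leq L\leq k\leq n-1$. So Theorem~\ref{thm:local}
    gives $\Pr[N>tL]\sim\Pr[B\geq k]\,\psi(1)/\psi(t)$. The ratio $\Pr[B=j+1]/\Pr[B=j]$ decreases
    in $j$, and tends to $1/t$ when $j-k$ is fixed. Hence $\Pr[B\geq k]\sim\Pr[B=k]\,t/(t-1)$ by
    dominated convergence. Since $L^2/n\to0$, Stirling's formula gives
    \[
        \Pr[B=k]
        \sim\frac{e^{-L}L^k}{k!}
        \sim\frac{e^{-L}(e/t)^k\,e^{tL-k}}{\sqrt{2\pi tL}}
        =\frac{t^{tL-k}\,e^{-Lh(t)}}{\sqrt{2\pi tL}},
    \]
    which proves the formula. For $1<t<e$ one has $h(t)<h(e)=1$, so the failure probability exceeds
    $n^{-c_0}$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
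    Here $p\leq2\ln(n)/n^2$, so Lemma~\ref{lem:main}(a) and $\Pr[B\geq k]\leq(np)^k/k!$ give the
    inequality. For fixed $k$, both $\theta$ and $\beta$ tend to $0$, and $np\sim2\ln(n)/n$.
    Theorem~\ref{thm:local} then gives the matching lower bound
    \[
        \Pr[N(n^{-2})>k]\geq\Pr[N(n^{-2})=k+1]\sim\Pr[B=k]\sim(np)^k/k!.
    \]
    The last claim is the case $k=1$, since the largest coordinate is always at least $1/n$.
\end{proof}

Now turn to Theorem~\ref{thm:indep}, and fix $\alpha>0$. For $m\geq1$ and $u>0$, let $M_m(u)$ be the
number of coordinates of an $m$-dimensional $\Dir(\alpha)$ draw that are at least $1/u$. (For $m=1$
the only coordinate is $1$.) Define
\[
    F_m(u,z):=\bbE\,z^{M_m(u)}.
\]
For $m\geq2$ the coordinates have no atoms, so $F_m$ is jointly continuous, and $F_m(u,z)=1$ when
$u\leq1$. The goal is to show that the polynomial $F_n(u,\cdot)$ has only real zeros. The idea is to
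count zeros in the other variable first.

\begin{lemma}
    \label{lem:zeros}
    For $m\geq2$ and $z<0$, the function $F_m(\cdot,z)$ has exactly $m$ zeros in $(0,\infty)$, and
    it changes sign at each of them.
\end{lemma}

The upper bound on the number of zeros comes from a recursion in the dimension.

\begin{lemma}
    \label{lem:rolle}
    Let $z<0$ and $\bar u\in(0,\infty]$, and let $\nu_m$ be the number of zeros of $F_m(\cdot,z)$
    in $(0,\bar u)$. Then $\nu_2\leq2$, and $\nu_m\leq\nu_{m-1}+1$ for $m\geq3$.
\end{lemma}
\begin{proof}
    Let $m\geq2$. The coordinates are almost surely distinct, so the identity
    $z^M-1=(z-1)(1+z+\cdots+z^{M-1})$ can be written as
    \[
        z^{M_m(u)}-1=(z-1)\sum_{i=1}^m\1[X_i\geq1/u]\,z^{|\{j\neq i\,:\,X_j\geq X_i\}|}.
    \]
    Given $X_i=1/v$, Lemma~\ref{lem:standard}(iii) shows that the other coordinates are
    $(1-1/v)X'_j$ for an $(m-1)$-dimensional draw $X'$. Such a coordinate is at least $1/v$ exactly
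    when $X'_j\geq1/(v-1)$. Taking expectations,
    \[
        F_m(u,z)=1+m(z-1)\int_1^u a_m(v)\,F_{m-1}(v-1,z)\,dv
        \qquad\text{for }u\geq1,
    \]
    where $a_m$ is the density of $1/X_i$, which is positive and continuous on $(1,\infty)$.

    Now $F_1(v-1,z)$ equals $1$ for $1<v<2$ and $z$ for $v\geq2$. So $F_2(\cdot,z)$ is strictly
    decreasing on $[1,2]$ and strictly increasing on $[2,\infty)$, which gives $\nu_2\leq2$. For
    $m\geq3$, all zeros of $F_m(\cdot,z)$ lie in $(1,\infty)$, where its derivative is
    $m(z-1)a_m(u)F_{m-1}(u-1,z)$. Rolle's theorem gives $\nu_m\leq\nu_{m-1}+1$.
\end{proof}

The lower bound comes from a Laplace transform with a zero of order $m$. Transform identities of
this type go back to the study of uniform spacings \citep{darling}, and the way the zero is used is
Descartes' rule of signs for Laplace transforms \citep[Part V]{polya}.

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
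    By Lemma~\ref{lem:rolle}, there are at most $m$ zeros. For $s>0$, let
    $Q(s):=\Pr[\GammaD(\alpha)\geq s]$, and let $S\sim\GammaD(m\alpha)$ be independent of the draw.
    By Lemma~\ref{lem:standard}(i), the count $M_m(S/s)=|\{i:SX_i\geq s\}|$ has law $\Bin(m,Q(s))$.
    Integrating over $S$,
    \[
        \int_0^\infty F_m(u,z)\,u^{m\alpha-1}e^{-su}\,du
        =\Gamma(m\alpha)\,s^{-m\alpha}\big(1+(z-1)Q(s)\big)^m.
    \]
    Since $z<0$, there is $s_0>0$ with $Q(s_0)=1/(1-z)$. The right side and its first $m-1$
    derivatives vanish at $s_0$. As $F_m(\cdot,z)$ is bounded, the left side may be differentiated
    under the integral sign, and so
    \[
        \int_0^\infty F_m(u,z)\,q(u)\,u^{m\alpha-1}e^{-s_0u}\,du=0
    \]
    for every polynomial $q$ of degree less than $m$. Suppose $F_m(\cdot,z)$ changed sign only at
    $w_1,\ldots,w_l$ with $l<m$. With $q(u)=\prod_{i\leq l}(u-w_i)$, the integrand would have
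    constant sign and only finitely many zeros, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
    For $z<0$, let $u_1(z)<\cdots<u_n(z)$ be the zeros of $F_n(\cdot,z)$. Each $u_j$ is continuous
    on $(-\infty,0)$. Indeed, the $n$ sign changes persist in arbitrarily small disjoint intervals
    under a small perturbation of $z$, and by Lemma~\ref{lem:zeros} there are no further zeros. Let
    $\xi_1,\ldots,\xi_n$ be i.i.d.\ on $(-\infty,0)$ with $\Pr[\xi_j\leq z]=1/(1-z)$, and define
    \[
        Z_j:=1/u_j(\xi_j).
    \]
    These variables are independent, and their definition involves no threshold.

    Fix $u=1/\epsilon$, and put
    \[
        d=d(u):=|\{j\in\{1,\ldots,n\}:j<u\}|,
        \qquad
        r:=\1[u\geq n],
    \]
    so that $r\leq d$. The Dirichlet density is positive on the open simplex. Consequently, for
    $1\leq j\leq n$, the event $M_n(u)\geq j$ has positive probability exactly when $j<u$, and the
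    event $M_n(u)=0$ has positive probability exactly when $u<n$. Thus $F_n(u,\cdot)$ has degree
    $d$ and positive leading coefficient, and it vanishes at $0$ exactly when $r=1$. The next two
    steps locate the curves $u_j$ relative to $u$ at the two ends of $(-\infty,0)$.

    \emph{If $d\geq1$, then $u_d(z)<u$ for all sufficiently negative $z$.}
    Take $v_j:=j+1/2$ for $0\leq j<d$, and $v_d:=u$. Since $d(v_j)=j$, the value $F_n(v_j,z)$ has
    sign $(-1)^j$ once $z$ is sufficiently negative. This produces $d$ zeros in $(0,u)$.

    \emph{For all $z<0$ sufficiently close to $0$, $u_{r+1}(z)>u$.}
    If $r=0$, then for $v\leq u$ and $-1<z<0$,
    \[
        F_n(v,z)\geq\Pr[M_n(v)=0]-|z|\geq\Pr[M_n(u)=0]-|z|,
    \]
    which is positive for small $|z|$. If $r=1$, let $\bar u:=u+1$. For each $2\leq m\leq n$ one
    has $\Pr[M_m(\bar u)=0]=0<\Pr[M_m(\bar u)=1]$. So for small $|z|$, all these $m$ satisfy
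    $F_m(\bar u,z)<0<F_m(1,z)$. Every zero is a sign change by Lemma~\ref{lem:zeros}, so the
    numbers $\nu_2,\ldots,\nu_n$ of Lemma~\ref{lem:rolle} are all odd. That lemma then forces
    $\nu_2=1$, and inductively $\nu_n=1$. Hence $u_2(z)\geq\bar u>u$.

    By the intermediate value theorem, each $j$ with $r<j\leq d$ has some $z_j<0$ with
    $u_j(z_j)=u$. These points are distinct, because the curves never meet. If $r=1$, also put
    $z_1:=0$. This gives $d$ distinct zeros of a polynomial of degree $d$, and $F_n(u,1)=1$, so
    \begin{equation}
        \label{eq:factor}
        F_n(u,z)=\prod_{j=1}^d\frac{z-z_j}{1-z_j}
        =\prod_{j=1}^d\left(1+\frac{z-1}{1-z_j}\right).
    \end{equation}

    Since there are no other zeros, the equation $u_j(z)=u$ has the unique solution $z_j$ when
    $r<j\leq d$, and no solution for any other $j$. By continuity and the two steps above,
    \[
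        \{z<0:u_j(z)\leq u\}=
        \begin{cases}
            (-\infty,0) & \text{if } j\leq r,\\
            (-\infty,z_j] & \text{if } r<j\leq d,\\
            \emptyset & \text{if } j>d.
        \end{cases}
    \]
    Therefore $\Pr[Z_j\geq\epsilon]$ equals $1/(1-z_j)$ for $j\leq d$, and $0$ for $j>d$. So
    \eqref{eq:factor} is also the generating function of $|\{j:Z_j\geq\epsilon\}|$. Finally, the
    choice $u=j$ has $d=j-1$, which shows $Z_j<1/j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bennett}]
    By Theorem~\ref{thm:indep}, $N(\epsilon)-\mu$ has the law of a sum of independent centered
    variables $\eta_j$ with $|\eta_j|\leq1$ and $\sum_j\bbE\eta_j^2=\sigma^2$. For such sums, the
    first bound is the inequality of \citet{bennett}. The Berry--Esseen theorem, with the constant
    of \citet{shevtsova}, bounds the supremum by $0.56\,\sigma^{-3}\sum_j\bbE|\eta_j|^3$, which is
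    at most $0.56/\sigma$.
\end{proof}

\end{document}
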